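# Sliding-Window Embeddings of Dimension d+1 Reveal a d-Channel Time Series, Even When the Encoder Is Secret

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed forecasting, a node often keeps its time series and transmits a low-dimensional embedding of each sliding window. We ask how small the embedding must be before it withholds the series. Consider a stream with $d$ channels and an encoder formed by adding any Lipschitz map to a linear head on any bi-Lipschitz backbone. For almost every head, embeddings of dimension $d+1$ almost surely determine each sample after finitely many windows, and embeddings of dimension $d$ do not. This threshold does not depend on the window length. For analytic encoders we determine the number of windows needed within a factor of two. Under mild further conditions, a server that knows neither the encoder nor the data distribution can still identify the stream up to one fixed homeomorphism of the sample space. For a scalar stream, this reveals the ordering of all samples up to reversal.

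## 1 Introduction

The DIVIDE framework of Ye et al. lets several nodes forecast jointly without pooling their data. Each node applies a local model of its own choice to its last $D$ samples and sends the resulting embedding to a global model. Ye et al. point to the low dimension of these embeddings as a benefit for both communication and privacy. In their convergence analysis, they separately observe that consecutive windows share $D-1$ samples.

Together these observations raise a question: *how small must the embeddings be before the sequence of embeddings stops determining the raw stream?* A window of a $d$-channel stream holds $dD$ numbers, but only $d$ of them are new. Counting therefore suggests a threshold of $d$, and for linear filters this is classical (Massey & Sain, 1968; Forney, 1975). For neural encoders there are four obstacles:

– ❶ The same weights act on every window. Generic projection theorems (Sauer et al., 1991; Barański et al., 2020) do not allow this weight sharing. Applied to one window, they require more than $dD$ coordinates.

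– ❷ The equations are nonlinear, so an injective Jacobian does not exclude a distant second solution.

– ❸ The count can be wrong. For some smooth, lossless backbones, recovery from any fixed number of windows fails with positive probability at every embedding dimension below $dD$.

– ❹ The local model stays at the node, so the server may not know which equations to solve.

**Contributions.** We answer the question for a broad class of encoders.

➤ **A sharp threshold.** For an arbitrary bi-Lipschitz backbone and almost every linear head, exact recovery from finitely many embeddings is possible if and only if the embedding dimension $p$ exceeds $d$ (Theorem 4.1). The class includes every Lipschitz network with a linear skip connection from the input window.

➤ **Nearly optimal delay.** For analytic encoders, $\lceil 2d(D-1)/(p-d)\rceil$ consecutive embeddings suffice, and $d(D-1)/(p-d)$ are necessary (Theorem 4.2). Recovery also holds for deep networks in which every layer has only $d+1$ units (Theorem 4.4).

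➤ **Recovery with a secret encoder.** The law of the embeddings identifies the stream and the encoder up to a change of coordinates applied to each sample (Theorem 4.5). The blind identification results that we know of assume a linear, Volterra or Wiener model. Here the server needs no parametric model.

Appendix A discusses earlier work and the ideas we borrow from it. Appendices B and C contain the proofs.

## 2 Preliminaries

We consider one node and omit its index. Samples lie in $Q:=[0,1]^d$, as they do after min-max scaling. Fix a window length $D\ge2$ and write $\bar x_n:=(x_n,\dots,x_{n+D-1})$. An *encoder* is a continuous map $F:Q^D\to\mathbb R^p$. Given a stream $X=(X_n)_{n\in\mathbb Z}$, the server receives
$$Z_n:=F(\bar X_n),\qquad n\in\mathbb Z .$$

An *$m$-block* is an element $x\in Q^{m+D-1}$. It contains $m$ windows, and we set
$$F^{(m)}(x):=\big(F(\bar x_1),\dots,F(\bar x_m)\big).$$
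The block is *decodable* if no other block has the same image under $F^{(m)}$. Jacobians are denoted by $\nabla$. "Null" and "almost every" refer to Lebesgue measure.

***Assumption* 1.** The stream is stationary and ergodic. For every $k$, the vector $(X_1,\dots,X_k)$ has a density that is positive almost everywhere on $Q^k$.

Independent uniform samples satisfy this assumption. Recovery will therefore not rely on predictability, sparsity or a low-dimensional attractor.

## 3 The reconstruction problem

### 3.1 Problem formulation

The server follows the protocol and records the embeddings of a fixed encoder in time order, as happens after deployment. We consider the following encoders.

***Assumption* 2.** The encoder is
$$F_A(w)=G(w)+A\,\phi(w),\qquad A\in\mathbb R^{p\times N},\tag{1}$$
where $G:Q^D\to\mathbb R^p$ is Lipschitz and the *backbone* $\phi:Q^D\to\mathbb R^N$ is bi-Lipschitz onto its image. We call $A$ the *head*.

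*Remark* 1 (**Models covered**). With $G=0$, formula (1) describes a lossless feature extractor, such as an injective ReLU network, followed by a linear bottleneck. With $\phi$ the identity, it describes any Lipschitz model $G$, such as an LSTM or a Transformer, plus a linear skip connection. Only $A$ will be required to be generic.

### 3.2 Reconstruction with a known encoder

---
**Algorithm 1** Decoding $X_n$ with the encoder $F$

1: **for** $m=1,2,\dots$ **do**
2: &emsp; Form the set of $m$-blocks $x$ with $F^{(m)}(x)=(Z_n,\dots,Z_{n+m-1})$.
3: &emsp; If it has exactly one element, return the first sample of that element.
4: **end for**

---

We call $F$ **transparent** if it has the following two properties.

- **(T1)** For some $m$, the decodable $m$-blocks have positive measure.
- **(T2)** For almost every window $w$, no window that differs from $w$ only in its first sample, or only in its last sample, has the same embedding.

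**Proposition 3.1.** *Let $F$ be transparent and let Assumption 1 hold. Almost surely, for every $n$ and all sufficiently large $m$, the $m$-block of the stream that starts at $X_n$ and the one that ends at $X_n$ are both decodable. In particular, Algorithm 1 stops and returns $X_n$.*

### 3.3 Reconstruction with a secret encoder

Let $h$ be a bi-Lipschitz homeomorphism of $Q$. The encoder $F(h(\cdot),\dots,h(\cdot))$ and the stream $(h^{-1}(X_n))_n$ produce the same embeddings as $F$ and $X$. A server without further information can thus hope to recover $X$ only up to a change of coordinates on $Q$.

Two distinct values $y,y'\in Q$ are *interchangeable* if replacing $y$ by $y'$ in one position of a window never changes $F$. We call $F$ **separating** if no two values are interchangeable.

---
**Algorithm 2** Decoding with knowledge of $d$ and $D$ only

1: Obtain the law of $Z$ from its observed path, by the ergodic theorem.
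2: Choose any separating encoder $\tilde F$ that produces this law from some stream satisfying Assumption 1.
3: Run Algorithm 1 on $Z$ with $\tilde F$ in place of $F$.

---

Both algorithms describe what the embeddings determine. We make no claim about their computational cost.

## 4 Recovery guarantees

**Theorem 4.1 (Threshold).** *Under Assumption 2, the following hold for almost every $A$.*

*(a) If $p\ge d+1$, then $F_A$ is transparent.*

*(b) If $p\le d$ and Assumption 1 holds, then $(X_1,\dots,X_{D-1},Z_{-m},\dots,Z_m)$ has a joint density for every $m\ge1$. Hence any estimator of a sample from finitely many embeddings is exactly correct with probability zero.*

Part (a) lowers the $dD+1$ coordinates required by the probabilistic embedding theorem of Barański et al. (2020) for one window to $d+1$. For analytic encoders, the number of windows can be bounded in advance. For $p>d$, put
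$$m_*(p):=\left\lceil\frac{2d(D-1)}{p-d}\right\rceil .$$

**Theorem 4.2 (Delay).** *Let Assumption 2 hold with $p>d$, and let $G$ and $\phi$ be real analytic on a neighborhood of $Q^D$.*

*(a) For almost every $A$ and every $m\ge m_*(p)$, almost every $m$-block $x$ is decodable. Moreover, for almost every $x$ there is a finite $C=C(A,m,x)$ such that*
$$\|x'-x\|\le C\,\|F_A^{(m)}(x')-F_A^{(m)}(x)\|\qquad\text{for all $m$-blocks }x'.\tag{2}$$

*(b) For every $A$ and every $m<d(D-1)/(p-d)$, the decodable $m$-blocks form a null set.*

By (2), perturbing the embeddings by a vector of norm $\varepsilon$ moves a least-squares reconstruction by at most $2C\varepsilon$. The bound $m_*$ does not involve the size or depth of the network. It fails if analyticity is weakened to smoothness.

**Proposition 4.3.** *For every $d$ and $D$ there is a $C^\infty$ bi-Lipschitz backbone $\phi$ with the following property. For all $p<dD$, all $A\in\mathbb R^{p\times N}$ and all $m$, the $m$-blocks that are not decodable for $A\phi$ have positive measure.*

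The next theorem covers networks whose hidden layers may themselves compress each window.

**Theorem 4.4 (Narrow networks).** *Let $\sigma:\mathbb R\to\mathbb R$ be real analytic with $\sigma'>0$, for example tanh or softplus. Define*
$$F_1(w)=A_1w+b_1,\qquad F_\ell=A_\ell\,\sigma(F_{\ell-1})+b_\ell\quad(2\le\ell\le s),$$
*where every layer has width at least $p_0>d$. For almost every choice of weights and biases and every $m\ge m_*(p_0)$, almost every $m$-block is decodable for $F_s$. In particular, $F_s$ is transparent.*

We turn to secret encoders. Call $\phi$ *tame* if it is definable in an o-minimal expansion of the real field (van den Dries, 1998). On the cube, this includes networks built from ReLU, tanh, sigmoid, GELU and softmax.

**Theorem 4.5 (Secret encoder).** *Let $F$ be transparent, and let $\tilde F:Q^D\to\mathbb R^p$ be any encoder. Let $X$ and $\tilde X$ satisfy Assumption 1. Suppose that $Z=(F(X_n,\dots,X_{n+D-1}))_n$ and $\tilde Z=(\tilde F(\tilde X_n,\dots,\tilde X_{n+D-1}))_n$ have the same law.*

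*(a) There is a Borel map $h:Q\to Q$ such that $(h(\tilde X_n),\tilde Z_n)_n$ has the same law as $(X_n,Z_n)_n$.*

*(b) If $F$ and $\tilde F$ are separating, then $h$ can be taken to be a homeomorphism, and*
$$\tilde F(y_1,\dots,y_D)=F(h(y_1),\dots,h(y_D))\quad\text{on }Q^D.\tag{3}$$
*Algorithm 2 then returns $h^{-1}(X_n)$ for all $n$, almost surely.*

*(c) Let Assumption 2 hold with $\phi$ tame, $D\ge3$ and $p>d$. For almost every $A$, the encoder $F_A$ is transparent and separating.*

When $d=1$, the map $h$ is strictly monotone. Up to one global reversal, the server learns which of any two samples is larger, and hence the quantile of each sample.

For the encoders of Theorems 4.2(a) and 4.4, the raw sample can be described without fitting any model. It is the information common to two groups of embeddings.

**Corollary 1.** Suppose that almost every $m$-block is decodable and that Assumption 1 holds. Put
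$$Z^-=(Z_{-m-D+2},\dots,Z_{-D+1}),\qquad Z^+=(Z_0,\dots,Z_{m-1}).$$
A bounded random variable is almost surely both a function of $Z^-$ and a function of $Z^+$ if and only if it is almost surely a function of $X_0$.

## 5 Consequences for DIVIDE

**An example.** Ye et al. use $D=36$. For one channel and $p=2$, each embedding is 18 times smaller than its window. Under Theorem 4.2 or 4.4, any 70 consecutive embeddings almost surely determine all 105 underlying samples.

**Training.** Finitely many small gradient steps almost surely avoid the exceptional heads.

**Corollary 2.** Let a node's encoder be $G_\vartheta+A\phi_\vartheta$ with $p>d$, jointly continuous in its parameters and input. Let Assumption 2 hold for almost every $\vartheta$. Run either training algorithm of Ye et al. for a fixed number of rounds, with sample gradients that are $L$-Lipschitz in the parameters and with all learning rates below $1/L$. If the initialization has a density and is independent of the training data, the trained encoder is almost surely transparent.

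**Secure aggregation.** Suppose that the server sees only the sum of the embeddings of $K$ nodes, each of the form (1). The sum again has the form (1), with head $[A_1\ \cdots\ A_K]$ and the product backbone. If the joint stream satisfies Assumption 1, Theorem 4.1 applies with $d=\sum_kd_k$. For almost all heads, the sum therefore determines all $K$ streams once $p>\sum_kd_k$.

**Stride.** Suppose that windows advance by $s<D$ samples, where $s$ divides $D$. Treating $s$ samples as one shows that the threshold for transparency becomes $sd+1$. A longer stride raises the threshold, whereas a longer window does not.

*Remark* 2 (**Limitations**). We do not bound the constant in (2), which may be large. Theorem 4.5 concerns the exact law of the embeddings and gives no sample complexity. Lossy backbones outside Theorem 4.4, such as a final-state LSTM with no skip connection, are not covered. Finally, Theorem 4.1(b) is not a privacy guarantee, because approximate recovery may remain possible. The encoder $Z_n=X_{n+1}-X_n/2$ is an example.

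## 6 Conclusion

For the encoders studied here, exact leakage is governed by the number of new values per window. One embedding coordinate beyond that number reveals the stream, and keeping the encoder secret conceals only a fixed change of coordinates. It remains open to close the factor of two in Theorem 4.2 and to quantify recovery under noise.

## A Related work

**Multichannel deconvolution.** Generic linear filters with more outputs than inputs have finite inverses (Massey & Sain, 1968; Forney, 1975). Suitable multichannel filters can also be identified blindly (Tong et al., 1994). We claim no novelty for linear encoders. Giannakis & Serpedin (1997) handle Volterra channels by treating nonlinear terms as additional inputs, so the required number of outputs grows with the model. Van Vaerenbergh et al. (2013) give an algorithm that works with as few as two outputs when each is a linear filter followed by a memoryless nonlinearity. Our threshold allows arbitrary nonlinear interactions within a window.

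**Embedding theorems.** Sauer et al. (1991) and Barański et al. (2020) reconstruct finite-dimensional states of deterministic systems. Lemma B.1 is a standard estimate from that literature. The state reconstruction theorems of Gauthier & Kupka (2001) and Stark et al. (2003) allow a forcing sequence but treat it as given, whereas here it is the unknown. Mean-dimension embeddings (Lindenstrauss, 1999) also count dimensions per time step, but their observables may depend on the entire trajectory.

**Inversion and identifiability of representations.** Erdoğan et al. (2022) attack split learning empirically. Fenaux et al. (2026) and Segalini et al. (2026) study protections for time series. Nikolaou et al. (2025) prove generic injectivity of language models on discrete prompts and show that it survives training. Corollary 2 uses their idea that gradient steps preserve absolute continuity. Recovering the variable shared by two views goes back to Gács & Körner (1973). It underlies the results of von Kügelgen et al. (2021) and Lyu et al. (2022), which assume that the views are invertible. We use the same principle and prove the invertibility.

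**Proof techniques.** The comparison of tangent spaces in Lemma B.3 is inspired by Connelly's (2005) stress criterion for global rigidity. For non-analytic backbones we use a Ramsey-type theorem of Alon & Feldheim (2014).

## B Auxiliary lemmas

We use one measurability fact throughout. For a continuous family of encoders, the set of pairs (parameter, block) for which a different block has the same image is a projection of a $\sigma$-compact set, and is therefore Borel. The same holds for the variants of this set below, so Fubini's theorem applies to them.

**Lemma B.1.** *Let $S\subset\mathbb R^q$. Let $V:S\to\mathbb R^{N\times r}$ and $W:S\to\mathbb R^{p\times r}$ be locally Lipschitz, with $V$ of rank $r$ everywhere. If $pr>q$, then for almost every $A$ the equation $AV(s)=W(s)$ has no solution $s\in S$.*

*Proof.* Restrict to the part of $S$ where a given $r\times r$ minor of $V$ is nonzero. There the equation expresses $r$ columns of $A$ as a locally Lipschitz function of $s$ and the other columns. These matrices $A$ form a locally Lipschitz image of a subset of $\mathbb R^{q+p(N-r)}$, and $q+p(N-r)<pN$. $\square$

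For $\lambda\in\mathbb R^m$ and $b\in\mathbb R^p$, write $\lambda\otimes b:=(\lambda_1b,\dots,\lambda_mb)$. Call a linear map $T:(\mathbb R^d)^{m+D-1}\to(\mathbb R^p)^m$ **rigid** if it is injective and
$$\lambda\otimes b\in\operatorname{Im}T\ \text{ for all }b\in\mathbb R^p\quad\Longrightarrow\quad\lambda=0.\tag{4}$$
Equivalently, the map $(\lambda,u^1,\dots,u^p)\mapsto(Tu^i-\lambda\otimes e_i)_{i\le p}$ is injective. Summing the squares of its maximal minors gives a polynomial $\mathcal P$ such that $T$ is rigid exactly when $\mathcal P(T)\neq0$.

For $H\in\mathbb R^{p\times dD}$, let $T_m(H)u:=(H\bar u_1,\dots,H\bar u_m)$.

**Lemma B.2.** *If $p>d$ and $m\ge m_*(p)$, then $T_m(H)$ is rigid for almost every $H$.*

*Proof.* Since $\mathcal P(T_m(H))$ is a polynomial in $H$, one example suffices. Put $\nu=D-1$ and $c=p-d$, so that $m\ge2d\nu/c$.

*Case $c\ge d$.* Let $k=\lfloor c/d\rfloor\ge c/(2d)$, so that $m\ge\lceil\nu/k\rceil$. For each channel, use $k+1$ rows of $H$ to read that channel at the lags $\lfloor i\nu/k\rfloor$, $0\le i\le k$. Set any remaining rows to zero. Consecutive lags differ by at most $m$, so every entry of $u$ is read and $T_m(H)$ is injective.

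If there is a zero row, it gives (4) immediately. Otherwise $c=kd$, and $\delta:=\lfloor\nu/k\rfloor$ satisfies $m\ge2\delta$. The outputs $y,y'$ of the first two rows of a channel obey $y'_n=y_{n+\delta}$ for $1\le n\le m-\delta$. Taking $(y,y')=(0,\lambda)$ gives $\lambda_n=0$ for $n\le m-\delta$. Taking $(y,y')=(\lambda,0)$ gives $\lambda_n=0$ for $n>\delta$. Hence $\lambda=0$.

*Case $c<d$.* Split the channels into $c$ groups of sizes $\lfloor d/c\rfloor$ or $\lceil d/c\rceil$. Every group size $g$ satisfies $m\ge g\nu$, and the smallest satisfies $m\ge2g\nu$. For a group with channels $u^1,\dots,u^g$, put $u^0=u^{g+1}=0$ and use the $g+1$ outputs
$$y^i_n=u^i_{n+\nu}-u^{i+1}_n,\qquad 0\le i\le g,\quad1\le n\le m .$$
This uses $d+c=p$ rows in total.

Suppose that all outputs vanish, and consider an entry $u^i_t$. If $t>(g-i+1)\nu$, then $u^i_t=u^{i+1}_{t-\nu}=\cdots=0$, the chain ending at $u^{g+1}$. Otherwise $t+(i-1)\nu\le g\nu\le m$, and $u^i_t=u^{i-1}_{t+\nu}=\cdots=0$, the chain ending at $u^0$. This proves injectivity.

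For the smallest group, telescoping shows that every output satisfies
$$\sum_{i=0}^gy^i_{n+(g-i)\nu}=0,\qquad1\le n\le m-g\nu .$$
Placing $\lambda$ in row $g$ alone gives $\lambda_n=0$ for $n\le m-g\nu$. Placing it in row $0$ alone gives $\lambda_n=0$ for $n>g\nu$. Since $m\ge2g\nu$, (4) follows. $\square$

The next lemma is the main step. It turns a condition on the Jacobian at one block into a statement about all competing blocks.

**Lemma B.3.** *Let $G$ and $\psi$ be Lipschitz on $Q^D$, and let $F_A=G+A\psi$. Fix $m$. For almost every pair $(A,x)$ at which $\nabla F_A^{(m)}(x)$ exists and is rigid, every block $x'$ satisfies*
$$F_A^{(m)}(x')=F_A^{(m)}(x)\quad\Longrightarrow\quad\psi(\bar x'_n)=\psi(\bar x_n)\ \text{ for }1\le n\le m .$$

*Proof.* Consider the locally Lipschitz map $\Theta(A,x):=(A,F_A^{(m)}(x))$, and let $q$ be the dimension of its domain. Let $E$ be the set of interior points where $\Theta$ has an injective derivative. By Rademacher's theorem, almost every pair in the statement lies in $E$. We may assume that $E$ is nonempty.

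*Step 1: for almost every $\xi\in E$, each $\xi'$ with $\Theta(\xi')=\Theta(\xi)$ lies in $E$ and satisfies*
$$\operatorname{Im}\nabla\Theta(\xi')=\operatorname{Im}\nabla\Theta(\xi).\tag{5}$$

The set $E$ is a countable union of Borel sets $E_i$ on each of which $\Theta$ is bi-Lipschitz (Federer, 1969, 3.2.2). By Rademacher's theorem and the area formula (ibid., 3.2.3), $\Theta(E^c)$ has zero $q$-dimensional Hausdorff measure. Its preimage in each $E_i$ is therefore null, and we discard these preimages.

Let $E_{ij}:=E_i\cap\Theta^{-1}(\Theta(E_j))$. The map $R:=(\Theta|_{E_j})^{-1}\circ\Theta$ is Lipschitz on this measurable set. Let $\xi\in E_{ij}$ be a density point and let $v\in\mathbb R^q$. Choose $t_k\downarrow0$ and $\xi_k\in E_{ij}$ with $(\xi_k-\xi)/t_k\to v$. Along a subsequence, the bounded vectors $(R\xi_k-R\xi)/t_k$ converge to some $v'$. Since $\Theta\circ R=\Theta$, we get
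$$\nabla\Theta(\xi)v=\nabla\Theta(R\xi)v'.$$
Both derivatives have rank $q$, so their images coincide. Discarding the non-density points of the countably many sets $E_{ij}$ completes Step 1.

*Step 2: vary the head.* Let $\xi=(A,x)$ be as in Step 1, with $\nabla F_A^{(m)}(x)$ rigid, and let $\xi'=(A,x')$ have the same image. For any $B\in\mathbb R^{p\times N}$, identity (5) provides $(B',u)$ with
$$\nabla\Theta(\xi')(B,0)=\nabla\Theta(\xi)(B',u).$$
The first component gives $B'=B$. With $\delta_n:=\psi(\bar x'_n)-\psi(\bar x_n)$, the second gives
$$(B\delta_1,\dots,B\delta_m)=\nabla F_A^{(m)}(x)\,u .$$
Fix $a\in\mathbb R^N$ and put $\lambda_n=a^T\delta_n$. Taking $B=ba^T$ shows that $\lambda\otimes b\in\operatorname{Im}\nabla F_A^{(m)}(x)$ for every $b$. By (4), $\lambda=0$. Since $a$ was arbitrary, every $\delta_n$ vanishes. $\square$

**Lemma B.4.** *Let $J$ be a measurable map from $Q^D$ to a compact metric space, and fix $m$. There is a point $J^*$ such that, for every neighborhood $U$ of $J^*$, the $m$-blocks with $J(\bar x_1),\dots,J(\bar x_m)\in U$ have positive measure.*

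*Proof.* We use Theorem 2 of Alon & Feldheim (2014): if $f$ is a measurable function of $D$ real variables with finitely many values, and $U_1,U_2,\dots$ are i.i.d., then $f(\bar U_1)=\cdots=f(\bar U_m)$ with positive probability. This also applies to uniform variables on $Q$, which is isomorphic to $[0,1]$ as a probability space.

If the lemma fails, compactness gives a finite cover by open sets $U$ for which the stated set of blocks is null. Let $f(w)$ be the index of the first of these sets containing $J(w)$. Then $f$ contradicts the quoted theorem. $\square$

**Lemma B.5.** *Let $(U,Y,V)$ have an almost everywhere positive density on a product of three cubes. Let $\alpha(u,y)$ and $\beta(y,v)$ be bounded, vector-valued Borel functions defined on Borel subsets of their domains. Let $\mathcal E$ be the event that both $\alpha(U,Y)$ and $\beta(Y,V)$ are defined. If they agree almost surely on $\mathcal E$, then both equal $h(Y)$ almost surely on $\mathcal E$, for some Borel function $h$.*

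*Proof.* Let $S_y$ and $S'_y$ be the domains of $\alpha(\cdot,y)$ and $\beta(y,\cdot)$. By positivity of the density and Fubini's theorem, for almost every $y$ we have $\alpha(u,y)=\beta(y,v)$ almost everywhere on $S_y\times S'_y$. If both sets have positive measure, both functions are almost everywhere equal to one constant. Define $h(y)$ as the average of $\alpha(\cdot,y)$ over $S_y$. The remaining values of $y$ contribute probability zero to $\mathcal E$, and we set $h(y)=0$ there. $\square$

## C Proofs of the main results

### C.1 Proof of Proposition 3.1

Almost surely, every window of the stream has the property in (T2). By (T1) and the ergodic theorem, decodable blocks of some fixed length occur at arbitrarily large positive and negative times.

Consider a block of the stream that contains one of these. Any competing block with the same embeddings agrees with it on the decodable sub-block. Property (T2) extends the agreement by one sample at a time in both directions. Hence the larger block is decodable. $\square$

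### C.2 Proof of Theorem 4.1

*(a)* Take $m=m_*(p)$. The pair $J=(\nabla G,\nabla\phi)$ is defined almost everywhere. By Assumption 2, it takes values in a compact set of matrix pairs whose second member is injective. Let $J^*=(J_G^*,J_\phi^*)$ be given by Lemma B.4.

The affine map $A\mapsto J_G^*+AJ_\phi^*$ is onto $\mathbb R^{p\times dD}$. By Lemma B.2, $T_m(J_G^*+AJ_\phi^*)$ is therefore rigid for almost every $A$. At almost every block,
$$\nabla F_A^{(m)}(x)\,u=\Big(\big(\nabla G(\bar x_n)+A\nabla\phi(\bar x_n)\big)\bar u_n\Big)_{n\le m}.$$
Rigidity is an open condition, so for each such $A$ this Jacobian is rigid on a set of blocks of positive measure. By Lemma B.3, Fubini's theorem and the injectivity of $\phi$, for almost every $A$ almost all of these blocks are decodable. This proves (T1).

For (T2), fix a window $w$, and let $w^y$ be $w$ with its last sample replaced by $y$. Apply Lemma B.1 with
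$$S=Q\setminus\{w_D\},\qquad V(y)=\phi(w^y)-\phi(w),\qquad W(y)=G(w)-G(w^y).$$
Here $r=1$ and $q=d<p$. For almost every $A$, no $y\ne w_D$ gives $F_A(w^y)=F_A(w)$. The first sample is treated in the same way, and Fubini's theorem yields (T2).

*(b)* At almost every window, the derivatives of $\phi$ with respect to the first and last samples both have rank $d\ge p$. By Fubini's theorem, for almost every $A$ the corresponding derivatives of $F_A$ are onto $\mathbb R^p$ at almost every window.

Consider the Lipschitz map
$$(x_{-m},\dots,x_{m+D-1})\mapsto\big(x_1,\dots,x_{D-1},F_A(\bar x_{-m}),\dots,F_A(\bar x_m)\big).$$
Its derivative is onto almost everywhere. To reach a prescribed output, first set the increments $u_1,\dots,u_{D-1}$. Then solve for the last increment of windows $1,2,\dots,m$ in turn, and for the first increment of windows $0,-1,\dots,-m$ in turn. By the coarea formula (Federer, 1969, 3.2.11), preimages of null sets under this map are null. The image of a law with a density therefore has a density. $\square$

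### C.3 Proof of Theorem 4.2

*(a)* Choose an interior point $y\in Q$ and let $w=(y,\dots,y)$. At the block whose samples all equal $y$, the Jacobian of $F_A^{(m)}$ is $T_m(\nabla G(w)+A\nabla\phi(w))$. By Lemma B.2, it is rigid for almost every $A$.

For such $A$, the analytic function $x\mapsto\mathcal P(\nabla F_A^{(m)}(x))$ is not identically zero, so its zero set is null. Lemma B.3 now shows that, for almost every $A$, almost every block is decodable and has an injective Jacobian. There are only countably many $m$, so one null set of heads serves for all of them.

At such a block $x$, the injective Jacobian gives (2) for $x'$ in an open neighborhood of $x$. On the compact complement of that neighborhood, decodability bounds $\|F_A^{(m)}(x')-F_A^{(m)}(x)\|$ away from zero. This proves (2).

*(b)* Here $pm<d(m+D-1)$. By analyticity, the Jacobian has its maximal rank on an open set of full measure. The constant rank theorem shows that the fiber through each point of this set has positive dimension. $\square$

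### C.4 Proof of Proposition 4.3

Let $R(w_1,\dots,w_D)=(w_2,\dots,w_D,w_1)$. Let $c$ be a window of $D$ distinct interior points of $Q$. Choose smooth functions $\beta_0,\dots,\beta_{D-1}:Q^D\to[0,1]$ with disjoint supports and with $\beta_k=1$ near $R^kc$. Define
$$\chi=1-\sum_k\beta_k,\qquad s(w)=\sum_k\beta_k(w)R^{-k}w,\qquad\phi(w)=\big(s,\ \chi w,\ \chi,\ \beta_0,\dots,\beta_{D-1}\big).$$
Since the supports are disjoint,
$$\Big(\chi^2+\sum_k\beta_k^2\Big)w=\chi\cdot(\chi w)+\sum_k\beta_kR^ks,\qquad\chi^2+\sum_k\beta_k^2\ge\tfrac12 .$$
Thus $w$ is a Lipschitz function of $\phi(w)$, and $\phi$ is bi-Lipschitz.

Since $p<dD$, there is a nonzero $u\in\mathbb R^{dD}$ with $A(u,0,\dots,0)=0$. Take any block sufficiently close to the periodic block whose windows are $c,Rc,R^2c,\dots$. Add to it $\varepsilon$ times the periodic block whose windows are $u,Ru,R^2u,\dots$. For small $\varepsilon$, every feature vector changes by exactly $\varepsilon(u,0,\dots,0)$, so no embedding changes. Hence a nonempty open set of blocks is not decodable. $\square$

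### C.5 Proof of Theorem 4.4

Fix $m\ge m_*(p_0)$. By Lemma B.2, choose $H\in\mathbb R^{p_0\times dD}$ with $T_m(H)$ rigid. Consider the particular weights for which $A_1$ is $H$ padded with zero rows, and each later $A_\ell$ is the identity $I_{p_0}$ padded with zeros.

For these weights, $\nabla F_\ell$ at a constant window is $H$ with its rows multiplied by positive numbers and with zero rows appended. Both operations preserve rigidity of $T_m(H)$. The function $\mathcal P(\nabla F_\ell^{(m)}(x))$ is thus not identically zero, and it is jointly analytic in the parameters and $x$. It follows that $\nabla F_\ell^{(m)}(x)$ is rigid for all $\ell$ at almost every pair of parameters and block.

For $\ell\geq2$, fix all parameters except $A_\ell$ and apply Lemma B.3 with $G=b_\ell$ and $\psi=\sigma(F_{\ell-1})$. Since $\sigma$ is injective, Fubini's theorem gives, for almost every pair of parameters and block $x$, and for every $x'$,
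$$F_\ell^{(m)}(x')=F_\ell^{(m)}(x)\quad\Longrightarrow\quad F_{\ell-1}^{(m)}(x')=F_{\ell-1}^{(m)}(x).$$
For $\ell=1$, the same lemma with $\psi$ the identity gives $x'=x$. Chaining these implications proves that almost every block is decodable.

This gives (T1). It also gives (T2): otherwise a set of blocks of positive measure could be altered in the first or last sample without changing their embeddings. $\square$

### C.6 Proof of Theorem 4.5

*(a)* The points with exactly one preimage under $F^{(m)}$ form a Borel set, on which the inverse is continuous by compactness. Algorithm 1 therefore defines a Borel, shift-equivariant map $\Gamma$, with a default value where it does not stop. By Proposition 3.1, $\Gamma(Z)=X$ almost surely.

The pair $(\Gamma(\tilde Z),\tilde Z)$ has the law of $(X,Z)$. We may thus assume that $X$ and $\tilde X$ are jointly stationary and that $Z=\tilde Z$.

Let $\mathcal E_m$ be the event that the vectors $Z^-$ and $Z^+$ of Corollary 1 each have exactly one preimage under $F^{(m)}$. On $\mathcal E_m$, the sample $X_0$ is both the last sample of the preimage of $Z^-$ and the first sample of the preimage of $Z^+$. Because $Z=\tilde Z$,

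- $Z^-$ is a function of $(\tilde X_{-m-D+2},\dots,\tilde X_0)$;
- $Z^+$ is a function of $(\tilde X_0,\dots,\tilde X_{m+D-2})$.

Lemma B.5 with $Y=\tilde X_0$ gives a Borel map $h_m$ such that $X_0=h_m(\tilde X_0)$ almost surely on $\mathcal E_m$. By Proposition 3.1, almost surely $\mathcal E_m$ holds for all large $m$. Set $h=\lim h_m$ where this limit exists in $Q$, and $h=0$ elsewhere. Then $X_0=h(\tilde X_0)$ almost surely. Stationarity gives $X_n=h(\tilde X_n)$ for all $n$, which proves (a).

*(b)* Let $\mu$ be the law of $(\tilde X_0,X_0)$, and let $S\subset Q\times Q$ be its support. The set $S$ is compact and both marginals have full support, so both projections of $S$ equal $Q$.

By Assumption 1 for $\tilde X$, the law of $(\tilde X_j,h(\tilde X_j))_{j=1}^D$ is equivalent to $\mu^{\otimes D}$. Its support is therefore $S^D$. Since $Z=\tilde Z$ and the encoders are continuous,
$$\tilde F(y_1,\dots,y_D)=F(x_1,\dots,x_D)\qquad\text{whenever all }(y_j,x_j)\in S.\tag{6}$$

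Suppose that $(y,x)$ and $(y,x')$ lie in $S$. Any values in the other positions of a window can be lifted to $S$. By (6), replacing $x$ by $x'$ then never changes $F$. Since $F$ is separating, $x=x'$. The symmetric argument applies to $\tilde F$.

Thus $S$ is the graph of a bijection of $Q$. The graph is compact, so this bijection is a homeomorphism. It agrees with $h$ almost everywhere, and (6) becomes (3). By (3), applying $h^{-1}$ to each sample maps the fibers of $F^{(m)}$ onto those of $\tilde F^{(m)}$. The claim about Algorithm 2 follows from Proposition 3.1.

*(c)* Transparency is Theorem 4.1(a). For $y\ne y'$, let $\Delta(y,y')$ be the span of all differences $\phi(w)-\phi(w')$, where $w$ and $w'$ hold $y$ and $y'$ in one position and agree elsewhere. This space is nonzero because $\phi$ is injective. If $y$ and $y'$ are interchangeable for $F_A$, then every such pair of windows satisfies
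$$A\big(\phi(w)-\phi(w')\big)=G(w')-G(w).\tag{7}$$

*Pairs with $\dim\Delta(y,y')\ge2$.* By continuity, two independent differences can be obtained with rational values in the unchanged positions. There are countably many choices of positions and rational values. For each choice, apply Lemma B.1 to (7), with $r=2$ and $q=2d<2p$, on the set of pairs for which the two differences are independent. For almost every $A$, none of these pairs is interchangeable.

*Pairs with $\dim\Delta(y,y')=1$.* These pairs form a definable set $\mathcal B$. We claim that for each $y'$, only finitely many $y$ satisfy $(y,y')\in\mathcal B$.

Suppose otherwise. By $C^1$ cell decomposition (van den Dries, 1998), there is a $C^1$ arc $y(t)$, $0\le t\le1$, of such points, with $\dot y(0)\ne0$ and with
$$v(t):=\phi(y(t),y',\dots,y')-\phi(y',\dots,y')$$
of class $C^1$. The vector $v(t)$ spans $\Delta(y(t),y')$ and is bounded away from zero. Changing the positions one at a time gives
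$$\phi(y(t_1),\dots,y(t_D))-\phi(y',\dots,y')=\sum_{j=1}^Da_j\,v(t_j),\tag{8}$$
with coefficients $a_j$ bounded uniformly in $t_1,\dots,t_D$.

For $t_j\in[0,\varepsilon]$, the points (8) lie within distance $o(\varepsilon)$ of $\Pi:=\operatorname{span}\{v(0),\dot v(0)\}$. Fix an integer $k$ and let each $t_j$ range over $\{\varepsilon/k,2\varepsilon/k,\dots,\varepsilon\}$. Since $\phi$ is bi-Lipschitz and $\dot y(0)\neq0$, for small $\varepsilon$ the resulting $k^D$ points have mutual distances between $c\varepsilon/k$ and $C\varepsilon$. The constants $c,C>0$ do not depend on $k$ or $\varepsilon$.

For sufficiently small $\varepsilon$, the projections of these points onto $\Pi$ are $c\varepsilon/(2k)$-separated and lie in a ball of radius $C\varepsilon$. Since $\dim\Pi\le2$, this forces $k^D\le C'k^2$ with $C'$ independent of $k$. That is false for large $k$ because $D\ge3$, which proves the claim.

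A definable set with finite fibers over $Q$ has dimension at most $d$. Hence $\mathcal B$ is a finite union of $C^1$ images of open subsets of spaces $\mathbb R^q$ with $q\le d$. Apply Lemma B.1 to each piece, with $r=1$ and one instance of (7). Since $q<p$, for almost every $A$ no pair in $\mathcal B$ is interchangeable. $\square$

### C.7 Proofs of the corollaries

*Corollary 1.* Almost surely, $X_0$ can be decoded from each of $Z^-$ and $Z^+$, which gives one direction. For the other, the blocks underlying $Z^-$ and $Z^+$ share only $X_0$. Apply Lemma B.5 with $Y=X_0$. $\square$

*Corollary 2.* By the measurability fact of Appendix B, the parameters that give a non-transparent encoder form a Borel set. By Theorem 4.1(a) and Fubini's theorem, this set is null.

Condition on the training samples. Each round applies a map $\theta\mapsto\theta-\Lambda\nabla\mathcal L(\theta)$, where $\mathcal L$ is the sample loss and $\Lambda$ is the diagonal matrix of learning rates. This map multiplies distances by at least $1-L\|\Lambda\|>0$, so it has a Lipschitz inverse on its image. Preimages of null sets are therefore null. The initializations that lead to a non-transparent encoder thus form a null set, which has probability zero. $\square$
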